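# NONLINEAR ACCELERATION OF PROJECTED GRADIENT DESCENT AT THE CHEBYSHEV RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the theorem of Mai and Johansson that Anderson acceleration of a strongly semi-smooth $\rho$-contraction, with bounded weights, converges locally with any factor larger than $\rho$. We show that the statement fails at every depth $m\ge2$, and we prove a better rate for a guarded version of the method. The new scheme converges from every starting point with factor $\rho$, with no smoothness assumption. For projected gradient descent on an objective that is twice differentiable at the solution, the factor improves to $\rho/(1+\sqrt{1-\rho^2})$. This is the Chebyshev factor, which is optimal even without constraints. The result holds for every closed convex constraint set and needs neither semi-smoothness of the projection, nor strict complementarity, nor knowledge of $\rho$.

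***Index Terms***— Anderson acceleration, projected gradient descent, Chebyshev rate, degenerate constraints

## 1. INTRODUCTION

For a linear iteration with a symmetric matrix, the benefit of reusing old iterates is known exactly. A contraction factor $\rho$ can be reduced to

$$\vartheta(\rho)=\frac{\rho}{1+\sqrt{1-\rho^2}},$$

and in general no further [1–3]. The Chebyshev and heavy ball methods reach this factor when $\rho$ is known. Anderson acceleration (AA) [4] computes its weights from the iterates instead, and with a long memory it obeys similar local bounds on smooth unconstrained problems [5].

Much less is known under constraints. Mai and Johansson [6] applied AA to projected gradient descent (PGD), keeping the iterates feasible by mixing before projecting. Their main theorem asserts that AA essentially retains the factor $\rho$, provided that the projection is strongly semi-smooth, the weights stay bounded and the starting point is close to the solution. Among momentum methods, the proximal schemes of [7] attain the factor $1-\sqrt{\mu/L}$ for a $\mu$-strongly convex and $L$-smooth objective. This is optimal over that whole class [8], but for large $L/\mu$ it costs twice as many iterations as the Chebyshev factor.

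In this paper, we show that convex constraints need not cost anything in the convergence factor. We combine the mixing step of [6] with an inertial step that preserves the energy decay of the heavy ball method under any projection. The resulting scheme converges globally, with factor $\vartheta(\rho)$. We also show by example that the guarantee of [6] does not hold for unmodified AA.

## 2. NONLINEAR ACCELERATION

Let $g:\mathbb R^n\to\mathbb R^n$ be a $\rho$-contraction with fixed point $x^\star$, and write $r_i=g(x_i)-x_i$. At iteration $k$, AA of depth $m$ uses the window $W_k=\{\max(0,k-m),\dots,k\}$ and weights

$$\alpha\in\operatorname{argmin}\Big\{\Big\|\sum_{i\in W_k}\alpha_ir_i\Big\|:\ \sum_{i\in W_k}\alpha_i=1\Big\}.\tag{1}$$

**Algorithm 1** Anderson acceleration

**Input:** $x_0$, $m\ge1$. For $k=0,1,\dots$:

1. Compute $\alpha$ from (1).
2. Set $x_{k+1}\leftarrow\sum_{i\in W_k}\alpha_ig(x_i)$.

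Theorem 1 of [6] assumes that $F=I-g$ is strongly semi-smooth at $x^\star$, that its Clarke Jacobians there are nonsingular, and that $\|\alpha\|_1$ stays bounded. It asserts that, for $\tilde\rho\in(\rho,1)$ and $x_0$ near $x^\star$,

$$\|x_k-x^\star\|\le\frac{1+\rho}{1-\rho}\,\tilde\rho^{\,k}\|x_0-x^\star\|.\tag{2}$$

The argument, which goes back to Toth and Kelley [9], needs one matrix that linearizes $g$ at all points of the window. Semi-smoothness supplies a different matrix at each point, and Section 5 shows that (2) can indeed fail.

Later work avoids this difficulty in several ways. Non-degeneracy assumptions make the mapping differentiable at the solution [10, 11]. A non-smooth part can be allowed if its Lipschitz constant is small [12], and a box projection can be smoothed [13]. Nonnegative weights give global convergence with factor $\rho^{1/(m+1)}$ [14]. At depth one, global convergence holds for $\rho<(3+2\sqrt5)/11$ [15]. Residual safeguards also give global convergence [16, 17], and the factor $\rho$ is obtained in [17] under differentiability at $x^\star$ and bounded weights. The factors below $\rho$ in [15, 18, 19] require $g$ to be differentiable at $x^\star$, which generally fails for PGD at a degenerate solution.

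## 3. NONLINEAR ACCELERATION UNDER CONVEX CONSTRAINTS

Let $\mathcal C$ be a nonempty closed convex set with projection $\Pi$. The minimizers of a smooth convex function $f$ over $\mathcal C$ are the solutions of

$$x=\Pi(T(x)),\tag{3}$$

where $T=I-\gamma\nabla f$ and $\gamma>0$. We study (3) for an arbitrary $\rho$-contraction $T$, so the case $\mathcal C=\mathbb R^n$ contains the problem of Section 2. In Sections 3 and 4, $x^\star$ is the solution of (3), $r(x)=\Pi(T(x))-x$ and $r_k=r(x_k)$. Since $\Pi\circ T$ is a $\rho$-contraction,

$$(1-\rho)\|x-x^\star\|\le\|r(x)\|\le(1+\rho)\|x-x^\star\|.\tag{4}$$

Given a current point $x$ and a previous point $p$, the heavy ball method moves to $(1+\beta)T(x)-\beta p$, where $0\le\beta<1$. Projecting this point onto $\mathcal C$ can lose the Chebyshev factor (see Section 5). We project it onto the set $\beta p+(1-\beta)\mathcal C$ instead, which gives

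$$S_\beta(x,p)=\beta p+(1-\beta)z_\beta,\qquad z_\beta=\Pi\big(p+\lambda(T(x)-p)\big),\qquad\lambda=\frac{1+\beta}{1-\beta}.\tag{5}$$

This point is feasible whenever $p$ is. Moreover, $S_\beta(x^\star,x^\star)=x^\star$, because $T(x^\star)-x^\star$ is normal to $\mathcal C$ at $x^\star$. Imposing the constraint on a combination of the next and previous points is an idea from the Paoli–Schatzman scheme for impact mechanics [20]. Step (5) corresponds to a damped version with a negative restitution coefficient.

The step is useful because of the following inequality.

**Lemma 1.** *For two pairs $(x,p)$ and $(x',p')$, let $\Delta x$, $\Delta p$, $\Delta T$ and $\Delta S$ be the differences between the corresponding values of $x$, $p$, $T(x)$ and $S_\beta(x,p)$. Then*

$$\|\Delta S\|^2-(1+\beta)\langle\Delta S,\Delta T\rangle+\beta\|\Delta x\|^2\le\beta\Big(\|\Delta x\|^2-(1+\beta)\langle\Delta T,\Delta p\rangle+\beta\|\Delta p\|^2\Big).\tag{6}$$

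*Proof.* Let $y$ be the argument of $\Pi$ in (5). Then

$$(1-\beta)z_\beta=S_\beta-\beta p,\qquad(1-\beta)(z_\beta-y)=S_\beta+\beta p-(1+\beta)T(x).$$

Firm nonexpansiveness of $\Pi$ gives

$$\langle\Delta S+\beta\Delta p-(1+\beta)\Delta T,\ \Delta S-\beta\Delta p\rangle\le0.$$

Expand and add $\beta\|\Delta x\|^2$ to both sides. ∎

The function $\vartheta$ is increasing on $(0,1)$ and satisfies

$$\vartheta(s)<s,\qquad(1+\vartheta(s)^2)\,s=2\vartheta(s).\tag{7}$$

For quadratic objectives and known $\rho$, Lemma 1 already gives an explicit bound.

**Proposition 1.** *Let $T(x)=Ax+b$ with $A$ symmetric and $\|A\|\le\rho$. Put $\theta=\vartheta(\rho)$ and $\beta=\theta^2$. For every closed convex $\mathcal C$, the iterates $x_{k+1}=S_\beta(x_k,x_{k-1})$ with $x_{-1}=x_0\in\mathcal C$ satisfy*

$$\|x_k-x^\star\|\le(1+2k)\,\theta^k\|x_0-x^\star\|.$$

*Proof.* Translate so that $x^\star=0$, and let

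$$\mathcal E_k=\|x_k\|^2-(1+\beta)\langle x_k,Ax_{k-1}\rangle+\beta\|x_{k-1}\|^2.$$

Lemma 1 with $(x',p')=(0,0)$ and the symmetry of $A$ give $\mathcal E_{k+1}\le\theta^2\mathcal E_k$. By (7), $\frac{1+\beta}2\|A\|\le\theta$. Hence $\mathcal E_0\le4\|x_0\|^2$ and $\mathcal E_k\ge\|x_k-\frac{1+\beta}2Ax_{k-1}\|^2$. It follows that $\|x_k\|\le\theta\|x_{k-1}\|+2\theta^k\|x_0\|$, and induction completes the proof. ∎

Algorithm 2 uses (5) whenever the Anderson step falls behind the Chebyshev rate. The Anderson step mixes before projecting, as in [6], and its test needs no new evaluation of $T$. The guard in line 5 is a residual safeguard in the spirit of [16, 17]. Line 7 estimates $\rho$ from secants, much as [21] estimates the strong convexity modulus.

**Algorithm 2** Guarded Anderson acceleration

**Input:** $x_0\in\mathcal C$, $m\ge1$, $M\ge1$, $\rho_0\in(0,1)$. Set $p_0\leftarrow x_0$ and $N\leftarrow0$. For $k=0,1,\dots$:

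1. Set $\theta_k\leftarrow\vartheta(\rho_k)$ and $\beta_k\leftarrow\theta_k^2$. If $k<N$, go to line 6.
2. Compute $\alpha$ from (1). Set $\bar x\leftarrow\sum_i\alpha_ix_i$ and $\hat x\leftarrow\Pi\big(\sum_i\alpha_iT(x_i)\big)$.
3. *Anderson step.* If $\|\alpha\|_1\le M$ and $\|\hat x-\bar x\|\le M\theta_k^k\|r_0\|$, set $(x_{k+1},p_{k+1})\leftarrow(\hat x,\hat x)$.
4. *Inertial step.* Otherwise, set $(x_{k+1},p_{k+1})\leftarrow(S_{\beta_k}(x_k,p_k),x_k)$.
5. *Guard.* If $\|r_{k+1}\|>(k+2)\rho_k^{k+1}\|r_0\|$, set $N\leftarrow(k+2)^2$.
6. *Plain step.* If $k<N$, set $x_{k+1}\leftarrow\Pi(T(x_k))$ and $p_{k+1}\leftarrow x_{k+1}$.
7. Set $\rho_{k+1}\leftarrow\max\{\rho_k,\ \|T(x_{k+1})-T(x_k)\|/\|x_{k+1}-x_k\|\}$, with $0/0=0$.

We call the point formed in line 3 or 4 the *trial point*. When the guard fires, line 6 overwrites it.

The mapping $T$ is evaluated only at feasible points. There is one evaluation per iteration and one more each time the guard fires, which happens at most $1+\log_2\log_2(k+2)$ times up to iteration $k$. Each iteration also uses a bounded number of projections and $O(m)$ stored vectors.

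## 4. CONVERGENCE GUARANTEE

Our assumptions concern $T$ alone. They place no condition on the projection or on the weights.

**Assumption 1.** *i) The mapping $T$ is $\rho$-Lipschitz, with $\rho_0\le\rho<1$.*

*ii) The mapping $T$ is differentiable at $x^\star$, and $A=T'(x^\star)$ is symmetric.*

The input $\rho_0$ is only an initial underestimate and may be arbitrarily small.

**Theorem 1.** *Let $\mathcal C$ be any nonempty closed convex set, and run Algorithm 2 from any $x_0\in\mathcal C$.*

*a) Under Assumption 1-i),*

$$\|x_k-x^\star\|\le(k+1)\frac{1+\rho}{1-\rho}\,\rho^k\|x_0-x^\star\|\quad\text{for all }k.$$

*b) If Assumption 1-ii) also holds and $\vartheta(\rho)<\tilde\rho<1$, there is a constant $B$ such that*

$$\|x_k-x^\star\|\le B\,\tilde\rho^{\,k}\|x_0-x^\star\|\quad\text{for all }k.$$

*If $T$ is affine, or if $x_0$ is sufficiently close to $x^\star$, then $B$ depends only on $\rho,\tilde\rho,\rho_0,m$ and $M$.*

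Part a) recovers the factor claimed in (2), globally and without semi-smoothness. Part b) improves that factor, and for PGD it reads as follows.

**Proposition 2.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, with $\nabla f$ differentiable at the minimizer $x^\star$ of $f$ over $\mathcal C$. Let $\gamma\in(0,2/(\mu+L)]$ and $\rho_0\le1-\gamma\mu$. Then, from every $x_0\in\mathcal C$,*

$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\le\frac{1-\gamma\mu}{1+\sqrt{\gamma\mu(2-\gamma\mu)}}.$$

*For $\gamma=2/(\mu+L)$, the right-hand side equals $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.*

*Proof.* The mapping $T=I-\gamma\nabla f$ is $(1-\gamma\mu)$-Lipschitz, and a second derivative is symmetric. Apply Theorem 1-b). ∎

**Remark 1.** *Both factors are optimal in the dimension-free sense, and our proofs hold in any Hilbert space. By [3, Theorem 2.1.13], there is a quadratic on $\ell^2$ for which any method moving in the span of the observed gradients has relative error at least $((\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu))^k$ after $k$ gradients. For part a), take $T(x)=(1,\rho x^{(1)},\rho x^{(2)},\dots)$ and $x_0=0$. After $k$ evaluations, a method moving in the span of the observed values has reached only $k$ coordinates, so its error is at least $\rho^k\|x^\star\|$.*

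**Remark 2.** *Already for $\gamma=1/L$, which does not involve $\mu$, the factor in Proposition 2 is smaller than the factor $1-\sqrt{\mu/L}$ of [7]. This does not contradict [8], since for non-quadratic objectives $B$ is uniform only in a neighborhood that depends on $f$.*

The proof of Theorem 1 rests on an estimate for consecutive inertial steps. We translate so that $x^\star=0$, and call a point $x$ *$\varepsilon$-good* if

$$\|T(x)-T(0)-Ax\|\le\varepsilon\|x\|.$$

The sequences $\rho_k$, $\theta_k$ and $\beta_k$ are nondecreasing, and $\rho_k\le\rho$.

**Lemma 2.** *Let Assumption 1 hold and let $\eta\in(0,1)$. There are $\varepsilon_1>0$ and $K_1\ge1$, depending only on $\rho$ and $\eta$, with the following property. Suppose that iterations $j,\dots,l$ are inertial steps, where $x_{l+1}$ denotes the last trial point, and that $p_j,x_j,\dots,x_l$ are $\varepsilon_1$-good. Then*

$$\|x_{l+1}\|\le K_1(\theta_l+2\eta)^{l+1-j}\big(\|x_j\|+\|p_j\|\big).\tag{8}$$

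*Proof.* All implied constants depend only on $\rho$ and $\eta$.

*Two estimates for the step.* Since $\Pi(\lambda T(0))=0$ and $\Pi$ is nonexpansive,

$$\|S_\beta(x,p)\|\le3(\|x\|+\|p\|).\tag{9}$$

Let $\lambda'$ correspond to $\beta'$ as in (5). Rescaling the normal vector $p+\lambda(T(x)-p)-z_\beta$ by $\lambda'/\lambda$ shows that

$$z_\beta=\Pi\big(p+\lambda'(T(x)-p)+(1-\lambda'/\lambda)(z_\beta-p)\big).$$

Therefore

$$\|z_{\beta'}-z_\beta\|\le|1-\lambda'/\lambda|\,\|z_\beta-p\|,\qquad\text{where }z_\beta-p=\frac{S_\beta(x,p)-p}{1-\beta}.\tag{10}$$

*The energy.* For $j\le k\le l$, put $d_k=x_k-p_k$, $e_k=x_{k+1}-x_k$, $q_k=T(x_k)-T(p_k)$, and

$$E_k=\|e_k\|^2-(1+\beta_k)\langle e_k,q_k\rangle+\beta_k\|d_k\|^2,\qquad V_k=E_k+\eta^2\|d_k\|^2.$$

The point $p_k$ is $x_k$ or $x_{k-1}$, so line 7 gives $\|q_k\|\le\rho_k\|d_k\|$. By (7), $\frac{1+\beta_k}2\|q_k\|\le\theta_k\|d_k\|$. Hence $E_k\ge\|e_k-\frac{1+\beta_k}2q_k\|^2$, and

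$$\|e_k\|\le\sqrt{E_k}+\theta_k\|d_k\|.\tag{11}$$

Thus $d_k$ and $e_k$ are $O(\sqrt{V_k})$. Since $z_0=\Pi(T(x))$, taking $\beta'=0$ in (10) gives

$$\|r_k\|\le\frac{2\|e_k+d_k\|}{1-\beta_k}+\|d_k\|.$$

Together with (4) and (9), this yields

$$\|p_k\|+\|x_k\|+\|x_{k+1}\|=O(\sqrt{V_k}).\tag{12}$$

Conversely, (9) gives $\sqrt{V_j}=O(\|x_j\|+\|p_j\|)$.

*Decay of the energy.* Let $j\le k<l$, and put

$$\delta_k=\beta_{k+1}-\beta_k,\qquad\tilde e=S_{\beta_k}(x_{k+1},x_k)-x_{k+1}.$$

Lemma 1 for the pairs $(x_{k+1},x_k)$ and $(x_k,p_k)$ gives

$$\|\tilde e\|^2-(1+\beta_k)\langle\tilde e,q_{k+1}\rangle+\beta_k\|e_k\|^2\le\beta_kE_k+\beta_k(1+\beta_k)\big(\langle e_k,q_k\rangle-\langle q_{k+1},d_k\rangle\big).\tag{13}$$

By (9), (10) and (12), we have $\tilde e=O(\sqrt{V_k})$ and $e_{k+1}-\tilde e=O(\delta_k\sqrt{V_k})$. As $d_{k+1}=e_k$, the left-hand side of (13) equals $E_{k+1}+O(\delta_kV_k)$.

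Goodness and (12) give $q_k=Ad_k+O(\varepsilon_1\sqrt{V_k})$ and $q_{k+1}=Ae_k+O(\varepsilon_1\sqrt{V_k})$. Because $A$ is symmetric, the last term of (13) is $O(\varepsilon_1V_k)$. Finally, (11) implies

$$\beta_kE_k+\eta^2\|e_k\|^2\le\theta_k^2V_k+\eta^2E_k+2\eta^2\theta_k\sqrt{E_k}\,\|d_k\|\le(\theta_k+\eta)^2V_k.$$

Combining these estimates, we find a constant $K$ such that

$$V_{k+1}\le\big((\theta_k+\eta)^2+K\varepsilon_1+K\delta_k\big)V_k.$$

With $\varepsilon_1=\eta^2/K$, this gives

$$V_{k+1}\le(\theta_l+2\eta)^2\exp(K\delta_k/\eta^2)\,V_k.$$

The $\delta_k$ are nonnegative and sum to at most one. Multiplying these inequalities and using (12) at $k=l$ proves (8), after a factor $1/(2\eta)$ is absorbed into $K_1$. ∎

*Proof of Theorem 1.* a) A plain step satisfies

$$\|r_{k+1}\|\le\|T(x_{k+1})-T(x_k)\|\le\rho_{k+1}\|r_k\|.\tag{14}$$

Every other retained step has passed the guard. By induction,

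$$\|r_k\|\le(k+1)\rho_k^k\|r_0\|,\tag{15}$$

and (4) gives the claim.

b) The case $r_0=0$ follows from (15). Otherwise we rescale so that $\|r_0\|=1$. By (7) and compactness, we can choose $\eta>0$ such that

$$\vartheta(s)+2\eta\le\min\{s,\tilde\rho\}\quad\text{for all }s\in[\rho_0,\rho].\tag{16}$$

Below, $K_2,K_3,K_4$ depend only on $\rho,\tilde\rho,\rho_0,m,M$. Let $\varepsilon\in(0,\varepsilon_1]$, to be fixed in terms of these constants. By part a), all iterates from some index $k_0$ on are $\varepsilon$-good. We can take $k_0=0$ if $T$ is affine or $x_0$ is close enough to $x^\star$. Put $k_1=k_0+m+1$.

*Anderson steps.* Suppose that iteration $k\ge k_1$ passes the test in line 3. Since $\|A\|\le\rho$,

$$\|\hat x\|\le\Big\|\sum_i\alpha_iT(x_i)-T(0)\Big\|\le\rho\|\bar x\|+M\varepsilon\max_{i\in W_k}\|x_i\|.$$

The test gives $\|\bar x\|\le\|\hat x\|+M\theta_k^k$, so

$$\|\hat x\|\le\frac M{1-\rho}\Big(\theta_k^k+\varepsilon\max_{i\in W_k}\|x_i\|\Big).\tag{17}$$

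*The guard eventually stops firing.* Suppose that iteration $l\ge k_1$ forms a trial point, denoted by $x_{l+1}$. If it is an Anderson point, put $j=l+1$. Otherwise, let $j\ge k_1$ be the smallest index such that iterations $j,\dots,l$ are inertial. In both cases (8) holds. There are three possibilities.

- If $j=k_1$, then (4) and (15) give $\|x_j\|+\|p_j\|\le K_2k_1\rho_l^j$.
- If $j>k_1$ and iteration $j-1$ is an Anderson step, then $p_j=x_j$. By (4), (15) and (17), $\|x_j\|+\|p_j\|\le K_2(1+\varepsilon j)\rho_l^j$.
- If $j>k_1$ and iteration $j-1$ is plain, then $p_j=x_j$ and $j=(k'+2)^2$, where the guard last fired at iteration $k'$. By (14) and (15), $\|r_j\|\le(k'+1)\rho_l^j$. Hence $\|x_j\|+\|p_j\|\le K_2\sqrt j\,\rho_l^j$.

By (4), (8) and (16), the trial point therefore satisfies

$$\|r(x_{l+1})\|\le K_3\big(k_1+\sqrt{l+1}+\varepsilon(l+1)\big)\rho_l^{l+1}.$$

Require $K_3\varepsilon\le1/2$. The guard then cannot fire at any $l\ge k_2$, where $k_2\ge k_1$ depends only on $K_3$ and $k_1$. Thus no plain step occurs from iteration $k_3=(k_2+2)^2$ on.

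*The rate.* We prove $\|x_k\|\le B'\tilde\rho^{\,k}$ by induction, where

$$B'=\max\Big\{\frac{2K_1(k_3+1)}{(1-\rho)\tilde\rho^{\,k_3}},\ 2K_4\Big\},\qquad K_4=\frac{2K_1M}{(1-\rho)\tilde\rho^{\,m+1}}.$$

We also require $K_4\varepsilon\le1/2$. For $k\le k_3$, the bound follows from (4) and (15).

Let $l\ge k_3$, and define $j$ as above with $k_3$ in place of $k_1$. If $j=k_3$, then (4), (8), (15) and (16) give the bound for $x_{l+1}$ directly. Otherwise iteration $j-1$ is an Anderson step, and (8), (16), (17) and the induction hypothesis give

$$\|x_{l+1}\|\le K_4(1+\varepsilon B')\tilde\rho^{\,l+1}\le B'\tilde\rho^{\,l+1}.$$

Since $1=\|r_0\|\le2\|x_0\|$, the theorem holds with $B=2B'$. ∎

**Remark 3.** *If $T$ contracts only on a ball around $x^\star$, as assumed in [6], the theorem still holds for $x_0$ near $x^\star$. Indeed, the error of a trial point is at most $\max\{M,6\}$ times the largest earlier error, so induction on part a) keeps every evaluation inside the ball.*

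## 5. EXAMPLES

The following exact examples show that neither Algorithm 1 nor the ordinary projected heavy ball method can replace Algorithm 2 in Theorem 1.

**Stalling of Anderson acceleration.** The first example contradicts both Theorem 1 and Proposition 3 of [6], even if the constant in (2) is enlarged.

**Proposition 3.** *There are $\rho,c\in(0,1)$ and a $(1-\rho)$-strongly convex, $(1+\rho)$-smooth function $f$ on $\mathbb R^2$, minimized at $0$, with the following properties. The mapping $g=I-\nabla f$ satisfies the contraction, semi-smoothness and nonsingularity hypotheses of [6]. For every $m\ge2$, there are starting points arbitrarily close to $0$ from which Algorithm 1 gives*

$$\lim_{k\to\infty}\|x_k\|^{1/k}=c^{1/(m+1)}>\rho.$$

*The iterates do not depend on the choice of minimizer in (1), and the minimum-norm minimizer has $\|\alpha\|_1=1$.*

*Proof.* Let $\epsilon>0$ be small and put $c=\epsilon^2/(1+\epsilon)$. For unit vectors $a,b$ with $\langle a,b\rangle=-s$, the cosine of the angle between $a-cb$ and $b-ca$ is

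$$-\frac{2c+(1+c^2)s}{1+c^2+2cs}.$$

Its modulus is at most $2c$ at $s=0$ and at least $\epsilon$ at $s=\epsilon$. We can therefore choose $s\in(0,\epsilon)$ so that the cosine equals $-c/\epsilon$.

Let $Q$ be the reflection exchanging $a$ and $b$, and put $a'=-\epsilon a+\epsilon^2b$. We prescribe

$$g(a)=a',\qquad g(a')=\epsilon^2a+(\epsilon^2-\epsilon^3)b,\qquad g(Qa)=Qg(a),\qquad g(Qa')=Qg(a').$$

As $\epsilon\to0$, the angles between the four points $u\in\{a,a',Qa,Qa'\}$ tend to $\pi/2$ or $\pi$. For small $\epsilon$ we also have $\|g(u)\|\le2\epsilon\|u\|$. For each $u$, choose a symmetric matrix $B_u$, a multiple of a reflection, with $B_uu=g(u)$ and $\|B_u\|\le2\epsilon$. Fix a smooth function $\chi$ that equals $1$ near $1$ and vanishes on $[-1,1/2]$, and set

$$\phi(x)=\tfrac12\sum_u\chi(\cos\angle(x,u))\,\langle x,B_ux\rangle,\qquad\phi(0)=0.$$

This function is positively homogeneous of degree two. Away from $0$ it is smooth, with Hessian norm at most $\rho:=K\epsilon$ for an absolute constant $K$. Hence $g=\nabla\phi$ is a positively homogeneous $\rho$-contraction with the prescribed values. We take $f=\frac12\|\cdot\|^2-\phi$.

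The mapping $F=I-g$ is directionally differentiable at $0$, and Euler's identity gives $F'(h)h=F(h)$ for $h\ne0$. It is therefore strongly semi-smooth at $0$. Its Clarke Jacobians lie within distance $\rho$ of $I$, so they are nonsingular.

Start from $x_0=a$, so that $x_1=a'$. Then $r_0=-(1+\epsilon)(a-cb)$ and $r_1=-\epsilon r_0$. The weights $(\epsilon,1)/(1+\epsilon)$ give a zero mixed residual and the iterate $x_2=cb=cQx_0$.

The residual $r_2=cQr_0$ is not parallel to $r_0$. As long as $x_0$ and $x_1$ remain in the window, every minimizer of (1) must therefore give total weight zero to the copies of $x_2$. Hence

$$x_2=x_3=\dots=x_{m+1}.$$

At $k=m+1$, the window contains only $x_1$ and copies of $x_2$. Our choice of $s$ gives $\langle r_2,r_1\rangle=\|r_2\|^2$, so the copies of $x_2$ receive total weight one, and $x_{m+2}=g(x_2)=cQx_1$.

By induction, for $k\ge1$ the window at time $k+m+1$ is, as a set of points, the image under $cQ$ of the window at time $k$. Thus $x_{k+m+1}=cQx_k$ for all $k$. The minimum-norm weights divide each total equally among the copies, so they are nonnegative.

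Finally, $c^{1/(m+1)}\ge c^{1/3}>K\epsilon$ for small $\epsilon$. By homogeneity, the same orbit occurs at every scale. ∎

**Nonnegative least squares.** The projection alone can cause such a stall. Let $\mathcal C=\mathbb R^2_+$ and

$$T=\epsilon\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad\rho=\sqrt2\,\epsilon.$$

Apply Algorithm 1 to the mapping $g(y)=T\,\Pi(y)$ of [6], starting from $y_0=(1,2\epsilon-1)$. Then

$$r_0=(-1-\epsilon,1-\epsilon),\qquad r_1=-\epsilon r_0,\qquad y_2=\Big(0,\frac{2\epsilon^2}{1+\epsilon}\Big).$$

The residual $r_2$ is a multiple of $(\epsilon,\epsilon-1)$ and is not parallel to $r_0$. Hence $y_2=\dots=y_{m+1}$. For $m\ge2$, the error at $k=3$ has order $\epsilon^2$, whereas (2) with $\tilde\rho=2\epsilon$ asserts $O(\epsilon^3)$. With unlimited memory, the method stays at $y_2$ forever. Again, the example occurs at every scale.

**Projected heavy ball.** The Chebyshev factor has been stated for the ordinary proximal heavy ball method with known $\mu$ and $L$ [22]. For a general convex set, however, the recursion

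$$x_k=\Pi\big((1+\theta^2)T(x_{k-1})-\theta^2x_{k-2}\big),\qquad\theta=\vartheta(\rho),\tag{18}$$

can have slower trajectories, even when the objective is quadratic.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Take $\theta=2/9$ and $\zeta=(1+\mathrm i)/6$, and define $T$ by $(1+\theta^2)T(x)=2\theta x-(0,1/\epsilon)$. Let $\mathcal C$ be the closed convex hull of the points $x_k=(\zeta^k,\epsilon|\zeta|^{2k}/6)$, $k\ge0$. Then $x^\star=0$.

For $k\ge2$, the argument of $\Pi$ in (18) minus $x_k$ equals

$$n_k=\Big(\frac{3-4\mathrm i}9\,\zeta^k,\ -\frac{1+O(\epsilon^2)}\epsilon\Big),$$

uniformly in $k$. Consequently,

$$\langle n_k,x_j-x_k\rangle\le\tfrac59|\zeta|^{j+k}-\big(\tfrac16-O(\epsilon^2)\big)\big(|\zeta|^{2j}+|\zeta|^{2k}\big).$$

For $j\ne k$ we have $|\zeta|^{2j}+|\zeta|^{2k}\ge4|\zeta|^{j+k}$, so the right-hand side is negative for small $\epsilon$. Thus $n_k$ is normal to $\mathcal C$ at $x_k$, and the sequence satisfies (18). Its convergence factor is $|\zeta|=\sqrt2/6>\theta$.

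## 6. CONCLUSIONS

We have shown that semi-smoothness and bounded weights do not ensure that AA keeps the rate of the underlying iteration. A guarded scheme keeps that rate for every contraction. For PGD on an objective that is twice differentiable at the solution, it attains the optimal Chebyshev factor over any closed convex set.

The improved worst-case factor comes from the inertial step (5). The analysis shows that accepted Anderson steps preserve it, but does not quantify any further gain from them. We have not optimized the constant $B$ or tested the method numerically, and our counterexamples do not address depth one.
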